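# Sequential Henig proper optimality conditions for multiobjective fractional programming via direct separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sequential Henig subdifferential calculus rule of Moustaid, Laghdir, Dali and Rikouane, and of their three characterizations of Henig properly efficient solutions of a fractional program in reflexive Banach spaces. After scalarization, all multipliers at a given accuracy are read off from one hyperplane, which separates an epigraph from a weakly compact set. No calculus of conjugate functions is used. The characterizations are proved as stated when the denominators are positive on the whole space, and more generally when the ratios of the denominators are bounded on the feasible set. If the denominators are only assumed positive on the feasible set, the same conditions characterize local Henig proper efficiency, and an example shows that global sufficiency fails.

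## 1 Introduction

A convex program that satisfies no constraint qualification may have no Lagrange multiplier, but its solutions can still be described by sequences of approximate multipliers. The underlying calculus is due to Hiriart-Urruty–Phelps [9], Penot [13] and Thibault [15] (see also Fitzpatrick–Simons [8]). Moustaid–Laghdir–Dali–Rikouane [12] obtained such a rule for the Henig subdifferential of $\sum_i f_i+g\circ h$ (their Theorem 5). They deduced three sequential characterizations of Henig proper efficiency for fractional programs (their Theorems 6–8). The closest earlier results are the scalar ones of Boţ–Csetnek–Wanka [2, 3] and their vector versions by Boţ–Grad–Wanka [4].

The proofs known to us follow one of two routes. The first uses conjugate duality. In [12], for instance, one applies the closure formula for the epigraph of the conjugate of a sum, computes the conjugates of auxiliary functions, passes from weak-star to norm closure, and converts epigraphs into $\varepsilon$-subdifferentials. The second route penalizes the distance between copies of the variable and analyzes the penalized problems in the limit (see Lassonde [11]).

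We use neither. We place a weakly compact convex set slightly below an epigraph and separate the two. The slope of the separating hyperplane lists all the multipliers, and its position gives the required norm estimates. This proves the calculus rule and the first two characterizations. One minimization then gives the third.

The ingredients are classical. Copying the variable is a standard device, and our separation is the textbook construction of an affine minorant with a ball in place of a point (compare Taylor [14] for a related statement along a line). The scalar statements in Section 3 are known in substance from the works above. What we contribute there is the direct proof.

One point in [12] needs correction. The hypotheses $f_i(x)\ge0$ and $g_i(x)>0$ are stated there without a range for $x$. If they hold for all $x$, then Theorems 6–8 of [12] are true, and we prove them in full. If they hold only for feasible $x$, then necessity remains true but sufficiency is false, and we determine what the conditions do characterize.

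Section 2 fixes notation and proves two known lemmas. Section 3 contains the separation argument and the calculus rule. Section 4 treats the fractional problem and ends with the counterexample.

## 2 Preliminaries and basic definitions

Throughout, $X$ and $Y$ are real reflexive Banach spaces and $Z$ is a real normed space. Products carry the maximum norm, and all limits are norm limits. The spaces $Y$ and $Z$ are ordered by convex cones $Y_+$ and $Z_+$ containing $0$, with $Z_+\ne\{0\}$ pointed. We write $Y_+^*$ for the set of continuous linear functionals that are nonnegative on $Y_+$, and $(Z_+^*)^\circ$ for the set of those that are positive on $Z_+\setminus\{0\}$.

Adjoining a greatest element $+\infty$ gives $\overline Y$, $\overline Z$ and $\overline{\mathbb R}$. Every composition equals $+\infty$ outside the domain of its inner mapping, even if the outer mapping is the zero functional. A mapping is *proper* if its domain is nonempty. A mapping $h:X\to\overline Y$ is *$Y_+$-convex*, or *$Y_+$-epi-closed*, if
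$$\operatorname{epi}h=\{(u,h(u)+b):u\in\operatorname{dom}h,\ b\in Y_+\}$$
is convex, or closed, respectively. A $\overline Z$-valued mapping $f$ is *strict star $Z_+$-lower semicontinuous* if $z^*\circ f$ is lower semicontinuous (lsc) for every $z^*\in(Z_+^*)^\circ$.

For an $\overline{\mathbb R}$-valued function $\theta$, a point $\bar w\in\operatorname{dom}\theta$ and $\varepsilon\ge0$, the definitions we need are
$$
\begin{aligned}
p\in\partial_\varepsilon\theta(\bar w)&\iff \theta(w)\ge\theta(\bar w)+\langle p,w-\bar w\rangle-\varepsilon\quad\text{for all }w,\\
(p,r)\in\operatorname{epi}\theta^*&\iff r\ge\langle p,w\rangle-\theta(w)\quad\text{for all }w.
\end{aligned}
$$
With $\delta_C$ the indicator function of $C$, we put $\partial=\partial_0$, $N_\varepsilon(\cdot,C)=\partial_\varepsilon\delta_C$ and $N=N_0$. For $p\in\partial\theta(w)$, the *linearization error* at $\bar w$ is
$$e_\theta(w,p;\bar w)=\theta(\bar w)-\theta(w)-\langle p,\bar w-w\rangle\ge0 .$$
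The subgradient inequality at $w$ says exactly that $p\in\partial_\gamma\theta(\bar w)$ with $\gamma=e_\theta(w,p;\bar w)$.

**Definition 1.** A point $\bar x\in S$ is *Henig properly efficient* for $F:S\to Z$ if there is a convex cone $K\ne Z$ with $Z_+\setminus\{0\}\subset\operatorname{int}K$ such that $F(\bar x)-F(S)$ misses $K\setminus\{0\}$. For $F:X\to\overline Z$, the set $\partial^pF(\bar x)$ consists of the continuous linear operators $A:X\to Z$ such that $\bar x$ is Henig properly efficient for $F-A$ on $\operatorname{dom}F$.

Call $U\subset Z$ *dilating* if it is open, convex, stable under multiplication by positive scalars, contains $Z_+\setminus\{0\}$ and omits $0$. Such a set satisfies $U+Z_+\subset U$. Taking $U=\operatorname{int}K$, or conversely $K=U\cup\{0\}$, shows that $\bar x$ is Henig properly efficient exactly when $F(\bar x)-F(S)$ misses some dilating set.

We use only the following textbook facts (see Zălinescu [16]).

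- Two disjoint nonempty convex sets can be separated by a closed hyperplane if one is open. They can be strictly separated if one is closed and the other is weakly compact.
- In a reflexive space, closed balls are weakly compact. Hence coercive proper convex lsc functions attain their minimum.
- A finite convex lsc function on a Banach space is continuous.
- For convex functions, $\partial(\theta_1+\theta_2)=\partial\theta_1+\partial\theta_2$ if $\theta_2$ is finite and continuous.

The first lemma is the usual scalarization (see El Maghri–Laghdir [7]).

**Lemma 1.** *Let $S$ be convex and let $F:S\to Z$ be $Z_+$-convex. Then $\bar x\in S$ is Henig properly efficient if and only if it minimizes $z^*\circ F$ on $S$ for some $z^*\in(Z_+^*)^\circ$.*

*Proof.* If $F(\bar x)-F(S)$ misses a dilating set $U$, then so does the convex set $Q=F(\bar x)-F(S)-Z_+$. Separation gives $z^*$ and $\alpha$ with $z^*\le\alpha$ on $Q$ and $z^*>\alpha$ on $U$. Since $0\in Q\cap\operatorname{cl}U$, we have $\alpha=0$, so $z^*$ is as required. For the converse, take $U=\{z^*>0\}$. ∎

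The second lemma is a reflexive form of the Brøndsted–Rockafellar theorem [5], with the error estimate found in Borwein [1] and Thibault [15]. It is needed only for the conditions at nearby points.

**Lemma 2.** *Let $\Phi$ be proper, convex and lsc on a reflexive Banach space, and let $p\in\partial_\varepsilon\Phi(\bar w)$. There exist $\hat w$ and $\hat p\in\partial\Phi(\hat w)$ with*
$$\|\hat w-\bar w\|\le\sqrt\varepsilon,\qquad\|\hat p-p\|\le2\sqrt\varepsilon,\qquad e_\Phi(\hat w,\hat p;\bar w)\le3\varepsilon .$$

*Proof.* The function $w\mapsto\Phi(w)-\Phi(\bar w)-\langle p,w-\bar w\rangle+\|w-\bar w\|^2$ vanishes at $\bar w$ and is at least $\|w-\bar w\|^2-\varepsilon$. It therefore has a minimizer $\hat w$, and $\|\hat w-\bar w\|^2\le\varepsilon$. The sum rule gives $\hat p\in\partial\Phi(\hat w)$ with $\|\hat p-p\|\le2\|\hat w-\bar w\|$. Finally, $p\in\partial_\varepsilon\Phi(\bar w)$ yields $e_\Phi(\hat w,\hat p;\bar w)\le\varepsilon+\langle\hat p-p,\hat w-\bar w\rangle\le3\varepsilon$. ∎

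## 3 Sequential Henig proper subdifferential of a sum with a composition

We begin with scalar data. Let $\varphi_1,\dots,\varphi_k:X\to\overline{\mathbb R}$ and $\psi:Y\to\overline{\mathbb R}$ be proper, convex and lsc, with $\psi$ nondecreasing. Let $h:X\to\overline Y$ be proper, $Y_+$-convex and $Y_+$-epi-closed. Put
$$\Theta=\sum_{i=1}^k\varphi_i+\psi\circ h,$$
and fix $\bar x\in\operatorname{dom}\Theta$, $\bar y=h(\bar x)$ and $a^*\in X^*$. With $E=X^k\times Y\times(X\times Y)$, define $\Phi:E\to\overline{\mathbb R}$ and $T:X\times Y\to E$ by
$$
\begin{aligned}
\Phi(x_1,\dots,x_k,y,u,v)&=\sum_{i=1}^k\varphi_i(x_i)+\psi(y)+\delta_{\operatorname{epi}h}(u,v),\\
T(x,y)&=(x,\dots,x,y,x,y).
\end{aligned}
$$
The function $\Phi$ is proper, convex and lsc. Set $\bar w=T(\bar x,\bar y)$. Since $\psi$ is nondecreasing,
$$\Phi(T(x,y))\ge\Theta(x)\quad\text{for all }(x,y),\qquad\Phi(\bar w)=\Theta(\bar x).\tag{1}$$

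A *multiplier* is an element $p=(x_1^*,\dots,x_k^*,y^*,u^*,v^*)\in E^*$ with $v^*\in-Y_+^*$. Its *residual* is
$$\rho(p)=\Big\|\sum_{i=1}^kx_i^*+u^*-a^*\Big\|+\|y^*+v^*\| .$$
To it we attach $k+2$ triples $(\theta_j,\bar\xi_j,\pi_j)$, each consisting of a function, a point and a slope:
$$(\varphi_i,\bar x,x_i^*)\quad(1\le i\le k),\qquad(\psi,\bar y,y^*),\qquad(-v^*\circ h,\bar x,u^*).$$
For a sequence of multipliers $p_n$, we write these as $(\theta_{j,n},\bar\xi_j,\pi_{j,n})$. The sequence is *admissible* if $\rho(p_n)\to0$.

**Lemma 3.** *The following are equivalent.*

- **(a)** $a^*\in\partial\Theta(\bar x)$.
- **(b)** *There are an admissible sequence and numbers $0\le\gamma_n\to0$ with $\pi_{j,n}\in\partial_{\gamma_n}\theta_{j,n}(\bar\xi_j)$ for all $j,n$.*
- **(c)** *There are an admissible sequence and numbers $r_{j,n}$ with $(\pi_{j,n},r_{j,n})\in\operatorname{epi}\theta_{j,n}^*$ for all $j,n$ and $\sum_jr_{j,n}\to\langle a^*,\bar x\rangle-\Theta(\bar x)$.*

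*Proof.* (a)⇒(b). Fix $\varepsilon>0$. The convex set
$$D=\big\{\big(\bar w+T(x,y),\ \Phi(\bar w)+\langle a^*,x\rangle-\varepsilon\big):\|x\|\le1,\ \|y\|\le1\big\}$$
is weakly compact. By (1) and (a), it misses the closed convex set $\operatorname{epi}\Phi$. Separate the two sets strictly. The hyperplane is not vertical, since it separates $(\bar w,\Phi(\bar w))$ from $(\bar w,\Phi(\bar w)-\varepsilon)$. It is thus the graph of an affine minorant $\beta+\langle p,\cdot-\bar w\rangle$ of $\Phi$, with $p\in E^*$ and
$$\beta+\langle p,T(x,y)\rangle>\Phi(\bar w)+\langle a^*,x\rangle-\varepsilon\qquad(\|x\|\le1,\ \|y\|\le1).$$
Taking $(x,y)=0$ gives $\beta>\Phi(\bar w)-\varepsilon$. Since also $\beta\le\Phi(\bar w)$, we have $\langle p,T(x,y)\rangle-\langle a^*,x\rangle>-\varepsilon$ on the unit ball. These two facts give
$$p\in\partial_\varepsilon\Phi(\bar w),\qquad\rho(p)\le\varepsilon.\tag{2}$$

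In the first relation, vary one of the $k+2$ blocks of variables at a time. This gives $x_i^*\in\partial_\varepsilon\varphi_i(\bar x)$, $y^*\in\partial_\varepsilon\psi(\bar y)$ and
$$\langle u^*,u-\bar x\rangle+\langle v^*,h(u)+b-\bar y\rangle\le\varepsilon\qquad(u\in\operatorname{dom}h,\ b\in Y_+).$$
Scaling $b$ shows that $v^*\in-Y_+^*$. Taking $b=0$ shows that $u^*\in\partial_\varepsilon(-v^*\circ h)(\bar x)$. Now let $\varepsilon=\gamma_n=1/n$.

The other two implications follow from one identity. For $x\in\operatorname{dom}\Theta$, put $\xi_{k+1}=h(x)$ and $\xi_j=x$ for $j\ne k+1$. Along an admissible sequence,
$$
\begin{aligned}
\sum_j\big(\langle\pi_{j,n},\xi_j\rangle-\theta_{j,n}(\xi_j)\big)
&=\Big\langle\sum_ix_{i,n}^*+u_n^*,x\Big\rangle+\langle y_n^*+v_n^*,h(x)\rangle-\Theta(x)\\
&\longrightarrow\langle a^*,x\rangle-\Theta(x).
\end{aligned}\tag{3}
$$

(b)⇒(c). Take $r_{j,n}=\langle\pi_{j,n},\bar\xi_j\rangle-\theta_{j,n}(\bar\xi_j)+\gamma_n$ and use (3) at $x=\bar x$.

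(c)⇒(a). The left side of (3) is at most $\sum_jr_{j,n}$. In the limit, $\langle a^*,x\rangle-\Theta(x)\le\langle a^*,\bar x\rangle-\Theta(\bar x)$. ∎

The calculus rule [12, Theorem 5] follows at once.

**Theorem 1.** *Let $f_1,\dots,f_m:X\to\overline Z$ and $g:Y\to\overline Z$ be proper, $Z_+$-convex and strict star $Z_+$-lower semicontinuous, with $g$ nondecreasing. Let $h$ be as above, let $F=\sum_if_i+g\circ h$, and let $\bar x\in\operatorname{dom}F$. A continuous linear operator $A:X\to Z$ belongs to $\partial^pF(\bar x)$ if and only if there exist $z^*\in(Z_+^*)^\circ$, $v_n^*\in-Y_+^*$ and*
$$(x_{i,n}^*,r_{i,n})\in\operatorname{epi}(z^*\circ f_i)^*,\quad(y_n^*,s_n)\in\operatorname{epi}(z^*\circ g)^*,\quad(u_n^*,t_n)\in\operatorname{epi}(-v_n^*\circ h)^*$$
*such that*
$$\sum_ix_{i,n}^*+u_n^*\to z^*\circ A,\qquad y_n^*+v_n^*\to0,\qquad\sum_ir_{i,n}+s_n+t_n\to\langle z^*,A\bar x-F(\bar x)\rangle .$$

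*Proof.* Since $g$ is convex and nondecreasing, $F-A$ is $Z_+$-convex. By Lemma 1, $A\in\partial^pF(\bar x)$ if and only if $z^*\circ A\in\partial(z^*\circ F)(\bar x)$ for some $z^*\in(Z_+^*)^\circ$. Apply (a)⇔(c) with $\varphi_i=z^*\circ f_i$, $\psi=z^*\circ g$ and $a^*=z^*\circ A$. ∎

We return to the scalar data and pass to exact subgradients.

**Lemma 4.** *Condition (a) is also equivalent to the following.*

- **(d)** *There are an admissible sequence and points $\xi_{j,n}$ such that, for each $j$,*
$$\pi_{j,n}\in\partial\theta_{j,n}(\xi_{j,n}),\qquad e_{\theta_{j,n}}(\xi_{j,n},\pi_{j,n};\bar\xi_j)\to0 .$$

*Moreover, the points can be chosen so that $\xi_{j,n}\to\bar\xi_j$.*

*Proof.* Condition (d) gives (b), with $\gamma_n$ the largest of the $k+2$ errors.

Conversely, assume (a) and apply Lemma 2 to the functional $p$ in (2). Write $\hat w=(x_1,\dots,x_k,y,u,v)$ and $\hat p=(x_1^*,\dots,x_k^*,y^*,u^*,v^*)$. Then $\rho(\hat p)\le\varepsilon+2\sqrt\varepsilon$. Varying one block at a time gives $x_i^*\in\partial\varphi_i(x_i)$, $y^*\in\partial\psi(y)$ and
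$$\langle u^*,u'-u\rangle+\langle v^*,h(u')+b-v\rangle\le0\qquad(u'\in\operatorname{dom}h,\ b\in Y_+).\tag{4}$$
As before, $v^*\in-Y_+^*$. Since $v-h(u)\in Y_+$, this gives $\langle v^*,h(u)-v\rangle\ge0$. The reverse inequality is (4) with $u'=u$ and $b=0$. Hence $\langle v^*,v\rangle=\langle v^*,h(u)\rangle$, and (4) yields $u^*\in\partial(-v^*\circ h)(u)$. The same equality gives
$$\sum_ie_{\varphi_i}(x_i,x_i^*;\bar x)+e_\psi(y,y^*;\bar y)+e_{-v^*\circ h}(u,u^*;\bar x)=e_\Phi(\hat w,\hat p;\bar w)\le3\varepsilon .$$
Each term on the left is nonnegative, hence at most $3\varepsilon$. As $\|\hat w-\bar w\|\le\sqrt\varepsilon$, taking $\varepsilon=1/n$ finishes the proof. ∎

**Remark 1.** In [12], the Brøndsted–Rockafellar theorem is applied to $-v_n^*\circ h$, which need not be lsc. For example, take $v_n^*=0$ and $h(x)=1/x$ with domain $(0,\infty)$. Working with $\Phi$ avoids this difficulty.

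## 4 Sequential proper efficiency optimality conditions

Let $C\subset X$ be nonempty, closed and convex, let $Y_+$ be closed, and let $h$ be as in Section 3. Let $f_i,-g_i:X\to\mathbb R$ $(1\le i\le m)$ be convex and lsc, hence continuous. We study
$$\text{(P)}\qquad\min_{x\in S}\ q(x)=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big),\qquad S=C\cap h^{-1}(-Y_+),$$
with the ordering cone $\mathbb R^m_+$. We assume $f_i\ge0$ and $g_i>0$ on the convex set $S$. Fix $\bar x\in S$ and put $\nu_i=q_i(\bar x)\ge0$. The parametric objectives $F_i=f_i-\nu_ig_i$ are convex and vanish at $\bar x$.

We call $\bar x$ *locally* Henig properly efficient if it is Henig properly efficient for $q$ on $S\cap V$ for some neighborhood $V$ of $\bar x$. We also consider the condition
$$\text{(B)}\qquad\text{there is }\kappa\ge1\text{ such that }g_i\le\kappa g_j\text{ on }S\text{ for all }i,j.$$
It holds automatically if the $g_i$ are positive on all of $X$, since a concave function bounded below on $X$ is constant. It also holds if $S$ is compact.

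**Lemma 5.** *The point $\bar x$ is locally Henig properly efficient for (P) if and only if*
$$\sum_i\lambda_iF_i\ge0\ \text{ on }S\quad\text{for some }\lambda\in(0,\infty)^m.\tag{5}$$
*Under (B), condition (5) is equivalent to Henig proper efficiency on all of $S$.*

*Proof.* Suppose that $q(\bar x)-q(S\cap V)$ misses a dilating set $U$. Put $G=(F_i/g_i(\bar x))_i$. For $x\in S$ and $x_t=\bar x+t(x-\bar x)$ with $0<t\le1$, convexity gives $F_i(x_t)\le tF_i(x)$. Hence, componentwise,
$$\frac{q(\bar x)-q(x_t)}t\ \ge\ \Big(-\frac{F_i(x)}{g_i(x_t)}\Big)_i\ \longrightarrow\ -G(x)\qquad(t\downarrow0).$$
If $-G(x)\in U$, then $q(\bar x)-q(x_t)\in U$ for small $t$, a contradiction. So $\bar x$ is Henig properly efficient for $G$ on $S$. Lemma 1 gives (5), with $\lambda_i=z_i^*/g_i(\bar x)$.

Conversely, assume (5). Let $S'\subset S$ be a set on which $g_i\le\kappa g_j$ for all $i,j$, where $\kappa\ge1$. The function $\sigma(d)=\sum_i\lambda_i\min(d_i,\kappa d_i)$ is continuous, concave, positively homogeneous and positive on $\mathbb R^m_+\setminus\{0\}$. Thus $U=\{\sigma>0\}$ is dilating. For $x\in S'$, put $d=q(\bar x)-q(x)$ and $\mu=\min_jg_j(x)$. Since $g_i(x)/\mu\in[1,\kappa]$,
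$$\sigma(d)\le\sum_i\lambda_i\frac{g_i(x)}\mu\,d_i=-\frac1\mu\sum_i\lambda_iF_i(x)\le0 .$$
So $q(\bar x)-q(S')$ misses $U$. By continuity of the $g_i$, we may always take $S'=S\cap V$ for suitable $V$ and $\kappa$. Under (B), we may take $S'=S$. ∎

We now state the conditions of [12, Theorems 6, 7 and 8], in that order. Each asks for $\lambda\in(0,\infty)^m$ and sequences $x_{i,n}^*,w_{i,n}^*,c_n^*,u_n^*\in X^*$, $y_n^*\in Y_+^*$ and $v_n^*\in-Y_+^*$ satisfying
$$\sum_ix_{i,n}^*+\sum_iw_{i,n}^*+c_n^*+u_n^*\to0,\qquad y_n^*+v_n^*\to0,\tag{6}$$
together with the corresponding requirement below.

**(I) Epigraphs of conjugates.** There are real numbers $a_{i,n},b_{i,n},d_n,t_n$ and $s_n\ge0$ with
$$
\begin{gathered}
(x_{i,n}^*,a_{i,n})\in\operatorname{epi}(\lambda_if_i)^*,\qquad(w_{i,n}^*,b_{i,n})\in\operatorname{epi}(-\lambda_i\nu_ig_i)^*,\\
(c_n^*,d_n)\in\operatorname{epi}\delta_C^*,\qquad(u_n^*,t_n)\in\operatorname{epi}(-v_n^*\circ h)^*,\\
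\sum_ia_{i,n}+\sum_ib_{i,n}+d_n+t_n+s_n\to0 .
\end{gathered}
$$

**(II) Approximate subgradients at $\bar x$.** There are numbers $0\le\gamma_n\to0$ with
$$
\begin{gathered}
x_{i,n}^*\in\partial_{\gamma_n}(\lambda_if_i)(\bar x),\qquad w_{i,n}^*\in\partial_{\gamma_n}(-\lambda_i\nu_ig_i)(\bar x),\qquad c_n^*\in N_{\gamma_n}(\bar x,C),\\
y_n^*\in N_{\gamma_n}(h(\bar x),-Y_+),\qquad u_n^*\in\partial_{\gamma_n}(-v_n^*\circ h)(\bar x).
\end{gathered}
$$

**(III) Exact subgradients at nearby points.** There are points $y_n\in-Y_+$, and points $x_{i,n},w_{i,n}\in X$, $c_n\in C$, $u_n\in\operatorname{dom}h$ converging to $\bar x$, with
$$
\begin{gathered}
x_{i,n}^*\in\partial(\lambda_if_i)(x_{i,n}),\qquad w_{i,n}^*\in\partial(-\lambda_i\nu_ig_i)(w_{i,n}),\qquad c_n^*\in N(c_n,C),\\
y_n^*\in N(y_n,-Y_+),\qquad u_n^*\in\partial(-v_n^*\circ h)(u_n),
\end{gathered}
$$
and
$$
\begin{cases}
\lambda_if_i(x_{i,n})-\langle x_{i,n}^*,x_{i,n}-\bar x\rangle\to\lambda_if_i(\bar x),\\
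-\lambda_i\nu_ig_i(w_{i,n})-\langle w_{i,n}^*,w_{i,n}-\bar x\rangle\to-\lambda_i\nu_ig_i(\bar x),\\
\langle c_n^*,c_n-\bar x\rangle\to0,\qquad\langle y_n^*,y_n-h(\bar x)\rangle\to0,\\
\langle u_n^*,u_n-\bar x\rangle+\langle v_n^*,h(u_n)-h(\bar x)\rangle\to0 .
\end{cases}\tag{7}
$$

**Theorem 2.** *Each of (I), (II) and (III) is equivalent to local Henig proper efficiency of $\bar x$ for (P). In particular, each is necessary for Henig proper efficiency. Under (B), and in particular when the $g_i$ are positive on $X$, each is necessary and sufficient for Henig proper efficiency.*

*Proof.* Fix $\lambda\in(0,\infty)^m$. In Section 3, take $a^*=0$, take the nondecreasing function $\psi=\delta_{-Y_+}$, and let $\varphi_1,\dots,\varphi_{2m+1}$ be the functions $\lambda_if_i$, $-\lambda_i\nu_ig_i$ and $\delta_C$. Then $\Theta=\sum_i\lambda_iF_i+\delta_S$ and $\Theta(\bar x)=0$. So (a) is the inequality in (5), and admissibility is (6).

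Since $Y_+$ is a cone, $\operatorname{epi}\psi^*=Y_+^*\times\mathbb R_+$, and every exact or approximate subgradient of $\psi$ lies in $Y_+^*$. Thus (c) is (I) and (b) is (II). The limits (7) say that the linearization errors tend to $0$. Hence (III) implies (d), and (d) with convergent points implies (III). Lemmas 3, 4 and 5 now give the theorem. ∎

Finally, we show that (B) cannot simply be dropped. For linear fractional problems, efficient points are proper when the constraint polyhedron is bounded (see Choo [6]), but need not be otherwise (see Huong–Yen [10]). Our example uses the same mechanism as those in [10].

**Example 1.** Let $X=\mathbb R^2$, $C=[0,1]\times[0,\infty)$, $Y=\mathbb R$, $Y_+=\mathbb R_+$ and $h\equiv-1$, so that $S=C$. Take
$$f_1(s,t)=s,\qquad g_1(s,t)=1+t,\qquad f_2(s,t)=1-s,\qquad g_2(s,t)=1 .$$
Then $f_i\ge0$ and $g_i>0$ on $S$. At $\bar x=(0,0)$ we have $\nu=(0,1)$, $F_1=s$ and $F_2=-s$. Hence (5) holds with $\lambda=(1,1)$, and so do (I), (II) and (III). However,
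$$q(\bar x)-q(1,t)=\Big(-\frac1{1+t},\,1\Big)\longrightarrow(0,1)\qquad(t\to\infty),$$
and every dilating set is a neighborhood of $(0,1)$. So $\bar x$ is not Henig properly efficient for (P).

Consequently, when the sign conditions are imposed only on $S$, Lemma 2 of [12] and the sufficiency parts of its Theorems 6–8 fail. The gap in the proof of that lemma is the replacement of $\alpha_j$ by $\alpha_jg_i(x_0)$, which depends on the summation index $i$.
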